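\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Convergence for Independent Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han (2022) gives a condition under which market makers using independent Q-learning converge almost surely. We replace the proof by an argument of under a page, whose only outside input is martingale convergence. The argument covers every case that the original one covers, under a weaker hypothesis. The original proof tacitly assumes that the expected payoffs of an action have one sign. For payoffs of both signs, we prove the theorem when its condition holds from every initial value, or when its absolute value is placed inside the expectation. Some qualification is necessary: a two-dealer market with history-dependent learning rates satisfies the printed hypotheses and violates the conclusion.
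\\[2ex]
\noindent\textbf{Keywords:} Market making, independent Q-learning, Boltzmann selection, martingale convergence.
\\[2ex]
\noindent\textbf{JEL Classification:} C62, C73, D83.
\end{abstract}

\section{Introduction}
Suspicion that dealers keep spreads wide by tacit agreement goes back at least to the study of Nasdaq quotes by \cite{CS94}. Simulations such as those of \cite{Calvano20} have since extended the suspicion to pricing algorithms. To predict the spreads that such algorithms will charge, one must know where their learning ends. For dealers who run stateless Q-learning with Boltzmann selection, \citet[Theorem 3.2]{Han22} gives an answer. If expected rewards along the learning path are small relative to the temperature, the $Q$-values converge to the solution of a fixed-point equation.

Han's proof has two parts. The first computes the partial derivatives of the expected reward and applies the mean value theorem. The second hands the probabilistic work to the stochastic approximation theorem of \cite{JJS94}. Several other routes to the second part are known. \cite{Tsitsiklis94} confines the error to a shrinking sequence of boxes with the help of auxiliary noise processes, a scheme also followed by \cite{CB26}. \cite{RA21} combine an action-replay process with the Robbins--Monro theorem. In games, \cite{LC05} and \cite{CMS10} pass to a limiting differential equation. The latter paper is closest in subject, since it treats this type of learning rule, without the discounted term, under a global sup-norm contraction. Closest in method are \citet[Section 4]{Belomestny26}, who derive the convergence of single-agent Q-learning from martingale convergence and an estimate of weighted martingale tails.

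This paper shortens both parts and examines the scope of the theorem.
\begin{enumerate}
\item The contraction estimate follows from $\tanh x\le x$, without derivatives (Lemma \ref{Lem:Lip}). It uses two points instead of a segment, and the number of actions in Han's constant is replaced by $2$.
\item Adding the sum of all future noise to the $Q$-values turns the algorithm into a running average. One comparison of upper limits then gives convergence (Theorem \ref{Thm:Main} and Corollary \ref{Cor:Han}). There is no induction over boxes, weighted noise sum, differential equation, or count of visits to an action.
\item Han's derivative bound needs a sign condition that a large inventory penalty can violate. Without it, the printed statement can fail (Proposition \ref{Prop:Counter}). This example plays no part in the convergence proof. Section \ref{Sec:Dis} identifies one reading of the printed statement that neither Han's argument nor ours decides.
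\end{enumerate}

The ingredients have precedents. Treating a convergent noise series as a pathwise perturbation is classical \citep{KC78}. Sampling probabilities are routinely absorbed into the mean update in finite-time analyses, for example by \cite{CMZ23}. The bound on ratios of Boltzmann probabilities is the one behind the exponential mechanism of \cite{MT07}. Our contribution is their combination into a short and complete proof, together with the counterexample.

Section \ref{Sec:Market} recalls the market, and Section \ref{Sec:InQ} states the convergence results. Section \ref{Sec:Two} gives the example and Section \ref{Sec:Dis} concludes. All proofs are in the Appendix.

\section{Dealer market}\label{Sec:Market}
We use the model of \cite{Han22}. There are $N$ market makers and $M$ spreads $0<K(1)<\dots<K(M)$. In each period, agent $i$ picks an action $c_i=(a_i,b_i)\in\{1,\dots,M\}^2$, made of an ask index and a bid index. Write $A$, $B$, and $C$ for the profiles of asks, bids, and actions. A unit market order reaches the ask side with probability $\cP(A)$, and one reaches the bid side with probability $\cP(B)$. Each order is shared equally by the agents with the best quote on its side. If agent $i$ sells $X_i\in[0,1]$ and buys $Y_i\in[0,1]$, the reward is
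\begin{equation}\label{Eq:Reward}
r_i=K(a_i)X_i+K(b_i)Y_i-\xi(X_i-Y_i)^2,
\end{equation}
where $\xi\ge0$ measures aversion to inventory. Put $u_i(C):=\E[r_i\mid C]$.

The convergence proof uses only two features of this market. Rewards are bounded, say $|r_i|\le\bar r$. Given the past and the current profile $C$, the reward of agent $i$ has mean $u_i(C)$.

\begin{definition}
The game is one-signed if, for each agent $i$ and action $w$, the payoffs $u_i(C)$ with $c_i=w$ are all non-negative or all non-positive.
\end{definition}

Since $(X_i-Y_i)^2\le X_i+Y_i$, the game is one-signed whenever $\xi\le K(1)$. The parameters of all the simulations in \cite{Han22} satisfy this inequality.

\section{Independent Q-learning}\label{Sec:InQ}
Fix a temperature $\lambda>0$, a discount factor $\gamma\in[0,1)$, and an initial vector $Q_0$. Let $Q_t=(q_{1,t},\dots,q_{N,t})\in\R^{NM^2}$ collect the $Q$-values, and let $\cF_t$ be the history before period $t$. Given $\cF_t$, the agents choose independently, and agent $i$ plays $w$ with probability $\cL(q_{i,t},w)$, where
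\begin{equation}\label{Eq:Boltz}
\cL(q,w):=\frac{e^{q(w)/\lambda}}{\sum_{w'}e^{q(w')/\lambda}}.
\end{equation}
Only the entry of the chosen action $w=c_i(t)$ is revised:
\begin{equation}\label{Eq:Update}
q_{i,t+1}(w)=(1-\alpha_t)q_{i,t}(w)+\alpha_t\Big[r_i(t)+\gamma\max_{w'}q_{i,t}(w')\Big].
\end{equation}
The learning rate $\alpha_t$ may be deterministic or, as in \cite{JJS94}, $\cF_t$-measurable. We assume that almost surely
\begin{equation}\label{Eq:Rates}
0\le\alpha_t\le1,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.
\end{equation}

Let $\mu_i(C;Q):=\prod_{j\ne i}\cL(q_j,c_j)$ be the probability that the rivals of agent $i$ play their parts of $C$. Define
\begin{equation*}
R_i(w;Q):=\sum_{C:\,c_i=w}\mu_i(C;Q)\,u_i(C),\qquad
\bar R_i(w;Q):=\sum_{C:\,c_i=w}\mu_i(C;Q)\,|u_i(C)|,
\end{equation*}
and
\begin{equation*}
\cH[Q](i,w):=R_i(w;Q)+\gamma\max_{w'}q_i(w').
\end{equation*}
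Throughout, $\|\cdot\|$ is the supremum norm and $Q^*$ is a fixed point of $\cH$. Han takes a symmetric one, $Q^*=(q^*,\dots,q^*)$, but we do not need symmetry. The assertion of \citet[Theorem 3.2]{Han22} is that $Q_t\to Q^*$ almost surely under \eqref{Eq:Rates} and the following condition.
\begin{itemize}
\item[(H)] There is a constant $d<1$ such that, for every $t\ge0$ and every $\eta$ on the segment from $Q_t$ to $Q^*$,
\begin{equation*}
(N-1)M^2\max_{i,w}\frac{|R_i(w;\eta)|}{\lambda}+\gamma\le d.
\end{equation*}
\end{itemize}

The proof of \citet[Lemma 3.1]{Han22} bounds each partial derivative of $R_i$ by $|R_i|/\lambda$. The computation there actually gives $\bar R_i/\lambda$, and the two bounds agree for all $i$ and $w$ exactly when the game is one-signed. We therefore work with $\bar R_i$.

\begin{lemma}\label{Lem:Lip}
All vectors $Q,Q'$ satisfy $\|\cH[Q]-\cH[Q']\|\le\kappa(Q,Q')\,\|Q-Q'\|$, where
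\begin{equation*}
\kappa(Q,Q'):=\gamma+\frac{N-1}{\lambda}\max_{i,w}\big[\bar R_i(w;Q)+\bar R_i(w;Q')\big].
\end{equation*}
\end{lemma}

The next result says that, in the long run, the iterates are no farther from $Q^*$ than their targets $\cH[Q_t]$ are. This holds at every temperature and for payoffs of any sign.

\begin{theorem}\label{Thm:Main}
Under \eqref{Eq:Rates}, with probability one,
\begin{equation}\label{Eq:Limsup}
\limsup_{t\to\infty}\|Q_t-Q^*\|\le\limsup_{t\to\infty}\|\cH[Q_t]-Q^*\|.
\end{equation}
Consequently, $Q_t\to Q^*$ almost surely on the event $\{\limsup_t\kappa(Q_t,Q^*)<1\}$.
\end{theorem}

\begin{corollary}[Han's convergence theorem]\label{Cor:Han}
Under \eqref{Eq:Rates}, $Q_t\to Q^*$ with probability one in each of the following cases:
\begin{enumerate}
\item the game is one-signed and {\rm(H)} holds almost surely;
\item the payoffs have any signs and {\rm(H)} holds almost surely with $\bar R_i$ in place of $|R_i|$;
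\item the payoffs have any signs and {\rm(H)} holds almost surely for every initial vector $Q_0$.
\end{enumerate}
\end{corollary}

Cases 1 and 2 are what the original argument establishes, and case 3 keeps (H) exactly as printed. Theorem \ref{Thm:Main} asks for less than any of them. It has $2$ in place of $M^2$, and it ignores both the interior of the segments and any finite initial stretch of the path.

\section{Counterexample: Two agents}\label{Sec:Two}
When spread income and inventory cost nearly cancel, $R_i$ can be small and still react strongly to the rival's behavior. Condition (H) does not detect this.

Take $N=M=2$, $\gamma=0$, and $\lambda=1$. Put $x=1/5$ and $g=x/\tanh(x/2)$. For a small $\varepsilon>0$, let orders arrive independently on the two sides, and set
\begin{equation}\label{Eq:Market}
\begin{gathered}
\cP(A)=\varepsilon^{a_1+a_2},\qquad\cP(B)=\varepsilon^{b_1+b_2},\\
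K(1)=g(\varepsilon^{-3}+4\varepsilon^{-2}),\qquad K(2)=2K(1),\qquad\xi=g(2\varepsilon^{-3}+4\varepsilon^{-2}).
\end{gathered}
\end{equation}
These arrival probabilities have the form in \citet[equation (4.3)]{Han22}, with volatility $\sigma$ and weights $\bar\omega_k=2\sigma k\ln(1/\varepsilon)$.

\begin{proposition}\label{Prop:Counter}
For sufficiently small $\varepsilon$, the market \eqref{Eq:Market} has a symmetric fixed point $Q^*$ and an initial vector $Q_0$ with the following properties. Let $G$ be the event that {\rm(H)} holds with $d=0.9$ while $\|Q_t-Q^*\|\ge1/5$ for all $t$.
\begin{enumerate}
\item For the deterministic rates $\alpha_t=1/(t+n)$, we have $\p(G)\to1$ as $n\to\infty$.
\item There are $\cF_t$-measurable rates satisfying \eqref{Eq:Rates} for which $\p(G)=1$.
\end{enumerate}
\end{proposition}

Part 2 meets both printed hypotheses with probability one, and the conclusion fails with probability one. Part 1 shows that, even with deterministic rates, a run along which (H) holds need not converge to $Q^*$.

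\section{Discussions and future works}\label{Sec:Dis}
The proof is short because bounded $Q$-values keep all Boltzmann probabilities away from zero. The random choice of the entry to be revised can then be counted as noise, and every entry moves toward its target in conditional mean in every period. The same argument applies to any finite game with bounded rewards. In particular, it covers Han's one-sided variant with $\xi=0$, where $M$ replaces $M^2$.

One reading of the printed theorem is left undecided. Suppose that payoffs change sign, the rates are deterministic, and (H) holds with probability exactly one from a single initial vector. Then (H) also constrains extremely unlikely histories, and these constraints might force convergence. The original argument does not cover this case, and we neither prove nor refute it. By Proposition \ref{Prop:Counter}, a proof would have to use (H) on histories other than the one realized.

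\appendix
\section{Proofs of results}
The convergence proof quotes one fact: a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum \citep[Section 12.13]{Williams91}. Products, absolute values, and inequalities of vectors are taken entry by entry.

\subsection{Proof of Lemma \ref{Lem:Lip}}
\begin{proof}
Let $h=\|Q-Q'\|$, $\mu=\mu_i(C;Q)$, and $\mu'=\mu_i(C;Q')$. Passing from $Q$ to $Q'$ changes the logarithms of the numerator and the denominator in \eqref{Eq:Boltz} by at most $h/\lambda$ each. Thus $|\ln(\mu/\mu')|\le2(N-1)h/\lambda$, and
\begin{equation*}
|\mu-\mu'|=(\mu+\mu')\tanh\frac{|\ln(\mu/\mu')|}{2}\le(\mu+\mu')\,\frac{(N-1)h}{\lambda}.
\end{equation*}
Multiply by $|u_i(C)|$ and sum over the profiles with $c_i=w$ to bound the change in $R_i(w;\cdot)$. The remaining term $\gamma\max_{w'}q_i(w')$ changes by at most $\gamma h$.
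\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}
\begin{proof}
Let $L=\max\{\|Q_0\|,\bar r/(1-\gamma)\}$. By \eqref{Eq:Update} and induction, $\|Q_t\|\le L$ and $\|Q_{t+1}-Q_t\|\le2L\alpha_t$. Every Boltzmann probability is therefore at least $M^{-2}e^{-2L/\lambda}$, so the weights $\beta_t(i,w):=\alpha_t\cL(q_{i,t},w)\in[0,1]$ satisfy $\sum_t\beta_t(i,w)=\infty$.

Put $\zeta_t:=Q_{t+1}-\E[Q_{t+1}\mid\cF_t]$. As the agents choose independently, \eqref{Eq:Update} gives
\begin{equation}\label{Eq:Mean}
Q_{t+1}=(1-\beta_t)Q_t+\beta_t\cH[Q_t]+\zeta_t.
\end{equation}
The $\zeta_t$ are martingale differences with $\|\zeta_t\|\le4L\alpha_t$, so $\sum_t\zeta_t$ converges almost surely. Fix a path on which it converges and \eqref{Eq:Rates} holds. Then $T_t:=\sum_{s\ge t}\zeta_s\to0$, and $Z_t:=Q_t-Q^*+T_t$ satisfies
\begin{equation*}
Z_{t+1}=(1-\beta_t)Z_t+\beta_t\big(\cH[Q_t]-Q^*+T_t\big).
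\end{equation*}
Take any $c>\limsup_t\|\cH[Q_t]-Q^*\|$. From some time $t_0$ on, the last bracket has norm at most $c$, and hence
\begin{equation*}
|Z_{t+1}|-c\le(1-\beta_t)\big(|Z_t|-c\big).
\end{equation*}
Since $\prod_{t\ge t_0}(1-\beta_t)=0$, we get $\limsup_t\|Z_t\|\le c$. Together with $T_t\to0$, this proves \eqref{Eq:Limsup}.

By \eqref{Eq:Limsup} and Lemma \ref{Lem:Lip}, the finite number $D=\limsup_t\|Q_t-Q^*\|$ satisfies $D\le D\limsup_t\kappa(Q_t,Q^*)$. If the last factor is below one, then $D=0$.
\end{proof}

\subsection{Proof of Corollary \ref{Cor:Han}}
\begin{proof}
If $M=1$ or $N=1$, then $R_i$ does not depend on $Q$, and \eqref{Eq:Limsup} gives $D\le\gamma D$. Let $M,N\ge2$. In cases 1 and 2, the hypothesis at the two endpoints gives $\kappa(Q_t,Q^*)\le\gamma+2(d-\gamma)/M^2\le d$. In case 3, condition (H) at $t=0$ gives $|R_i(w;Q)|\le\lambda(1-\gamma)/((N-1)M^2)$ for every $Q$. Letting the rivals' strategies tend to pure ones gives the same bound for each $|u_i(C)|$, and so for $\bar R_i$. Hence $\kappa\le\gamma+2(1-\gamma)/M^2<1$. Theorem \ref{Thm:Main} applies in all three cases.
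\end{proof}

\subsection{Proof of Proposition \ref{Prop:Counter}}
\begin{proof}
\emph{Payoffs.} Let $z_{kl}$ be the mean of $K(k)X_i-\xi X_i^2$ when agent $i$ quotes ask $k$ and the rival quotes ask $l$. By \eqref{Eq:Market},
\begin{equation*}
z_{11}=\varepsilon^2\Big(\frac{K(1)}2-\frac\xi4\Big)=g,\qquad z_{12}=\varepsilon^3\big(K(1)-\xi\big)=-g,\qquad z_{21}=0,\qquad z_{22}=O(\varepsilon).
\end{equation*}
The bid side is identical. The remaining term $2\xi X_iY_i$ of \eqref{Eq:Reward} has mean between $0$ and $2\xi\varepsilon^4=O(\varepsilon)$. Number the actions $(1,1),(1,2),(2,1),(2,2)$ from $1$ to $4$, and write $p_k=\cL(q,k)$ for $q\in\R^4$. Then $\cH[Q]=(F^\varepsilon(q_2),F^\varepsilon(q_1))$, where $F^\varepsilon$ is continuous and converges uniformly, as $\varepsilon\to0$, to
\begin{equation*}
F(q)=g\,\big(2p_1-2p_4,\;p_1+p_2-p_3-p_4,\;p_1-p_2+p_3-p_4,\;0\big).
\end{equation*}

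\emph{Two invariant boxes.} For $v=(0,1,-1,0)$ we have $F(sv)=g\tanh(s/2)\,v$. Thus $F$ fixes $\pm xv$, and $\|F\|\le1/5$ on the segment between them. The slope of $g\tanh(s/2)$ at $s=x$ is
\begin{equation*}
\theta:=\frac{2g}{2+2\cosh x}=\frac{x}{\sinh x}<1.
\end{equation*}
Let $W_\pm$ be the closed box with center $\pm xv$ and half-widths $(\delta^2,\delta,\delta,\delta^3)$. Uniformly on $W_+$, as $\delta\to0$,
\begin{equation*}
|F_1(q)|=\frac{2g\,|e^{q(1)}-e^{q(4)}|}{\sum_ke^{q(k)}}\le(\theta+o(1))\,\delta^2.
\end{equation*}
At $xv$ we have $\partial_2F_2=-\partial_2F_3=p_2(g-x)>0$ and $\partial_3F_3=-\partial_3F_2=p_3(g+x)>0$. These two numbers add up to the derivative of $F_2$ along $v$, which is $\theta$. Hence $|F_2-x|$ and $|F_3+x|$ are at most $\theta\delta+O(\delta^2)$ on $W_+$. As $F_4=0$, the map $F$ sends $W_+$ into its interior for small $\delta$. Exchanging actions $2$ and $3$ gives the same for $W_-$.

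Fix such a $\delta\le1/10$, small enough that $4\|F\|<0.9$ on the convex hull of $W_+\cup W_-$. By compactness, this bound and both inclusions persist for $F^\varepsilon$ when $\varepsilon$ is small. Brouwer's theorem gives a fixed point $q^*\in W_-$ of $F^\varepsilon$. Set $Q^*=(q^*,q^*)$, $Q_0=(xv,xv)$, and $W=W_+\times W_+$. Then $\cH$ maps $W$ into its interior, and $G$ occurs whenever $Q_t\in W$ for all $t$.

\emph{Staying in $W$.} Let $W^h$ be the box $W$ with each face moved inward by $h$. Suppose $Q_\tau$ is interior to $W$ at a stopping time $\tau$, and take the largest $h>0$ for which $W^{3h}$ contains $Q_\tau$ and $\cH[W]$. From time $\tau$ on, use $\alpha_t=1/(t+n)$ with an integer $n>2L/h$, where $L$ is as in the proof of Theorem \ref{Thm:Main}. Put $S_t=\sum_{\tau\le s<t}\zeta_s$, and let $\tau'$ be the first time that $\|S_t\|>h$. By \eqref{Eq:Mean},
\begin{equation*}
Q_{t+1}-S_{t+1}=(1-\beta_t)(Q_t-S_t)+\beta_t\big(\cH[Q_t]-S_t\big).
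\end{equation*}
Induction gives $Q_t-S_t\in W^{2h}$ and $Q_t\in W^h$ for $\tau\le t<\tau'$. A single step has size at most $2L/n<h$, so $Q_{\tau'}$ is still interior to $W$ if $\tau'<\infty$. Doob's maximal inequality, applied to each of the eight entries of $S_t$, gives
\begin{equation}\label{Eq:Doob}
\p(\tau'<\infty\mid\cF_\tau)\le\frac{8(4L)^2}{h^2}\sum_{t\ge0}\frac1{(t+n)^2}.
\end{equation}
Taking $\tau=0$ and $n\to\infty$ proves part 1.

For part 2, start at $\tau=0$ with the least $n>2L/h$ that makes the right-hand side of \eqref{Eq:Doob} at most $1/2$. Whenever $\tau'$ is finite, restart the construction there with new values of $h$ and $n$. The rates are $\cF_t$-measurable, and $Q_t$ never leaves $W$. The probability of at least $k$ restarts is at most $2^{-k}$. Almost surely, therefore, $\alpha_t=1/(t+n)$ with a single $n$ for all large $t$, and \eqref{Eq:Rates} holds.
\end{proof}

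\end{document}
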